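# Accelerated Setwise Gauss–Southwell Descent for Asynchronous Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In setwise coordinate descent, a randomly activated node inspects its neighbors and updates the dual variable of one incident edge. Costantini, Liakopoulos, Mertikopoulos and Spyropoulos proved that choosing this edge by the Gauss–Southwell (GS) rule reaches accuracy $\varepsilon$ in $O(n\sigma^{-1}\log\frac1\varepsilon)$ iterations, where $n$ is the number of nodes and $\sigma$ is the constant of the greedy rule. We reduce $\sigma^{-1}$ to $\sigma^{-1/2}$, up to logarithmic factors, on every connected graph. Our algorithm still acts on one edge and transmits the same number of vectors per iteration. It uses local timers, a lower bound on $\sigma$, and an auxiliary neighbor distribution that can be built by searches of logarithmic radius. A proximal variant needs at most one oracle call per iteration. It also converges at rate $O(1/t)$ for Lipschitz convex functions, with neither smoothness nor strong convexity, and keeps the square-root dependence on the greedy constant of the graph.

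## 1 Introduction

Sensor fusion and learning from data that cannot be pooled lead to the same task. The $n\ge2$ nodes of a connected graph each hold a private convex function, and by exchanging messages with their neighbors they must solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x). \tag{1}$$

If each node gets a copy of $x$ and adjacent copies must agree, the dual problem has one variable per edge. Costantini et al. [1] solve it by *setwise coordinate descent* (CD), in which a random node wakes up and takes a gradient step on one of its edges. Their main result ([1, Thm. 2], refined in [1, Thm. 6]) concerns the GS rule, which picks the edge with the largest gradient. It shows that the expected dual gap contracts by a factor $1-\sigma/n$ per iteration, with $\sigma$ as in Definition 1 below. The gain over a uniform choice of neighbor can be as large as the maximum degree $N_{\max}$.

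Momentum offers a different gain, since it replaces a condition number by its square root. The accelerated asynchronous methods of [2–4], however, draw edges from a fixed distribution, and their guarantees depend on its spectral gap. This leads to our question: *can a method that acts on one edge per iteration converge at the square root of the greedy rate?*

We show that it can. Three obstacles arise:

1. The constant $\sigma$ is measured in a non-Euclidean norm, which calls for a non-Euclidean momentum.
2. Such a momentum moves all edges of the active node. Sampling one of them injects noise that persists as long as the momentum does.
3. Restarts, the usual route to linear rates in non-Euclidean geometry, require network-wide coordination.

We use damping in place of restarts and add a Euclidean feedback term that absorbs the noise. The dual objective depends only on the net flow into each node, so the price of this feedback is an effective resistance. That resistance can be made at most $1$ on every graph.

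Our contributions are the following. Write $q=2\max\{1,\log_2N_{\max}\}$ and $\chi=qR$, where $R$ is the resistance bound of Definition 2.

- We give an algorithm, ASGS-CD, that needs $O\big(n(\sqrt{\chi/\sigma}+\chi)\log\frac1\varepsilon\big)$ iterations (Theorem 1).
- Every connected graph admits $R=1$, and a local construction gives $R=4\log_2n$ (Lemma 5).
- We give a proximal variant with an accelerated linear rate and at most one oracle call per iteration (Theorem 3).
- We remove both smoothness and strong convexity (Theorem 4). The closing section of [1] asks whether the benefit of greedy selection survives without them. Our answer is positive, for the proximal variant.

## 2 Related work

The advantage of the GS rule on a single machine was quantified in [5]. Greedy neighbor selection appears in [6] for averaging, in [7] for subgradient methods, and in [1] for dual CD. None of these results is accelerated. The graph constant $\gamma$ that we use is, for $d=1$, the constant $\lambda_\infty$ of [8], and it also governs the bound in [6]. See [9] for its relation to vertex expansion and fastest mixing chains.

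The closest accelerated methods are ESDACD [2], the continuized method of Even et al. [3], and DADAO [4]. All three use fixed edge probabilities, whose spectral gap can be optimized beforehand by semidefinite programming [10]. The semi-greedy methods of [11, 12] pair a greedy step with a random momentum step, as we do, but measure distances in the Euclidean norm of a fixed sampling distribution. The method of [13] accelerates in $\ell_1$ geometry but changes many coordinates at once.

For nonsmooth problems, optimal synchronous rates are given in [14]. Asynchronous methods with random edge choice are analyzed in [15, 16].

We borrow several tools:

- Continuous evolution between Poisson events comes from [3].
- Damped momentum with a non-quadratic kinetic energy, analyzed through a cross term, follows [17].
- The $\ell_q$ geometry with logarithmic $q$ is classical [18], and sampling in proportion to magnitude is Maurey's method [19].
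- Lemma 5 adapts the greedy spanner [20] and D-optimal design [21].
- The proximal step is a damped version of Point-SAGA [22].

The new ingredient is the one-edge momentum step and its energy inequality (Lemma 3).

## 3 Dual formulation

Let $\mathcal N_i$ be the set of neighbors of $i$, let $N_i=|\mathcal N_i|$, let $A$ be the incidence matrix, and let $u_i$ be the $i$-th unit vector of $\mathbb R^n$. Put $\mathcal H=(\mathbb R^d)^n$ and $\mathcal H_0=\{y\in\mathcal H:\sum_iy_i=0\}$. Matrices act on the node or edge index, and $\theta^\perp$ is the projection of $\theta$ onto $\mathcal H_0$. The norm $\|\cdot\|$ is Euclidean. For a tuple $z=(z_j)$ of vectors, $\|z\|_r$ is the $\ell_r$ norm of $(\|z_j\|)_j$.

**Assumption 1** (in force except in Section 5.2). Each $f_i$ is $M_i$-smooth and $\mu_i$-strongly convex. We set $M=\max_iM_i$, $\mu=\min_i\mu_i>0$ and $\kappa=M/\mu$.

The dual objective is $F(\lambda)=\Phi(A\lambda)$, where $\Phi(y)=\sum_if_i^*(y_i)$ and $y=A\lambda$ ranges over $\mathcal H_0$. Let $x^*$ solve (1), and put $\theta_i^*=x^*$ and $y_i^*=\nabla f_i(x^*)$. We write $\tilde y=y-y^*$ and $\tilde\theta=\theta-\theta^*$, and define on all of $\mathcal H$

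$$\Delta(y)=\Phi(y)-\Phi(y^*)-\langle\theta^*,\tilde y\rangle=\sum_i\Delta_i(y_i).$$

This function is nonnegative, $1/\mu$-smooth and $1/M$-strongly convex. Moreover $\Delta(A\lambda)=F(\lambda)-F^*$, where $F^*=\min F$.

Let $L_{ij}=L_{ji}$ be a smoothness constant of $F$ in the coordinate of edge $(i,j)$. Any $L_{ij}\ge1/\mu_i+1/\mu_j$ is valid. Define

$$a_{ij}=\frac{u_i-u_j}{\sqrt{L_{ij}}},\qquad D_i\theta=\Big(\frac{\theta_i-\theta_j}{\sqrt{L_{ij}}}\Big)_{j\in\mathcal N_i},\qquad Q(\theta)=\sum_i\|D_i\theta\|_\infty^2 .$$

The adjoint of $D_i$ is $D_i^Tz=\sum_ja_{ij}\otimes z_j$. With $\theta=\nabla\Phi(y)$, a GS step at node $i$ with stepsize $1/L_{ij}$ lowers $\Delta$ by at least $\frac12\|D_i\theta\|_\infty^2$.

**Definition 1 (Greedy constant).** We denote by $\sigma$ the largest number such that

$$Q(\nabla\Phi(y))\ge2\sigma\Delta(y)\qquad\text{for all }y\in\mathcal H_0. \tag{2}$$

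Both greedy rates in [1] are derived from (2). In the notation of that paper, $\sigma\ge\sigma_{\rm SM}/L$ when all $L_{ij}\le L$, and $\sigma\ge\sigma_{\rm SML}$ when the $L_{ij}$ are its coordinate constants.

To separate the graph from the functions, let $\gamma>0$ be the largest number such that

$$\sum_i\max_{j\in\mathcal N_i}\|\theta_i-\theta_j\|^2\ge\gamma\|\theta^\perp\|^2\qquad\text{for all }\theta\in\mathcal H. \tag{3}$$

Testing a vector of signs that is as balanced as possible shows that $\gamma\le8$.

Let $y\in\mathcal H_0$, $\theta=\nabla\Phi(y)$ and $x\in\mathbb R^d$. Strong convexity of the $f_i^*$ gives

$$\Delta(y)\le\sum_i\Big(\langle\theta_i-x,\tilde y_i\rangle-\frac{\|\tilde y_i\|^2}{2M_i}\Big)\le\sum_i\frac{M_i}2\|\theta_i-x\|^2. \tag{4}$$

Hence $\sigma\ge\gamma/(M\max L_{ij})$. In particular, $\sigma\ge\gamma/(2\kappa)$ when all $L_{ij}=2/\mu$.

The next lemma is the standard passage from gradient domination to quadratic growth (see [23]), in the norm that we need.

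**Lemma 1.** For all $S\in\mathcal H$ and $y\in\mathcal H_0$, we have $\langle S,\tilde y\rangle^2\le\frac2\sigma\,Q(S)\,\Delta(y)$.

*Proof.* We have $Q(S)=Q(S^\perp)$, and $\sqrt Q$ is a norm on $\mathcal H_0$. Let $\|\cdot\|_*$ be its dual. Fix $0<\beta<\sqrt{\sigma/2}$, and let $y'$ minimize $\sqrt{\Delta(\cdot)}+\beta\|\cdot-y\|_*$ over $\mathcal H_0$.

If $y'\ne y^*$, first-order optimality gives $\sqrt{Q(\nabla\Phi(y'))}\le2\beta\sqrt{\Delta(y')}$, contradicting (2). So $y'=y^*$. Comparing with the value at $y$ gives $\beta\|\tilde y\|_*\le\sqrt{\Delta(y)}$. Now let $\beta\uparrow\sqrt{\sigma/2}$. ∎

## 4 Accelerated Setwise Coordinate Descent

**Assumption 2 (Asynchronous model).** Nodes activate according to independent Poisson clocks of equal rate, and they can measure elapsed time. Each activation is instantaneous and counts as one iteration.

The activated nodes are therefore independent and uniform, as in the analysis of [1]. The timers are an additional requirement, shared with [3, 4].

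An active node chooses uniformly among two step types (three in Section 5). We scale time so that each node performs each type at rate $1$.

**Definition 2 (Base distribution).** A base distribution assigns to each node $i$ a probability vector $(p_{ij})_{j\in\mathcal N_i}$. Let $W=\sum_i\sum_{j\in\mathcal N_i}p_{ij}a_{ij}a_{ij}^T$. A number $R\ge1$ is a *resistance bound* if $a_{ij}a_{ij}^T\preceq RW$ for every edge.

In that case $\ker W$ is spanned by $\mathbf 1$, and $a_{ij}^TW^+a_{ij}\le R$. Writing $\|e\|_{W^+}^2=\langle e,W^+e\rangle$, the triangle inequality gives

$$\|D_i^Tz\|_{W^+}\le\sqrt R\,\|z\|_1. \tag{5}$$

### 4.1 Accelerated Setwise Gauss–Southwell CD (ASGS-CD)

Node $i$ stores its dual value $y_i$, a velocity $v_i\in\mathbb R^d$, and a private discounted sum $s_i\in(\mathbb R^d)^{\mathcal N_i}$ of past edge gradients. For such a tuple $s$, define

$$\psi(s)=\frac1{2q}\|s\|_q^2,\qquad\text{so that}\qquad[\nabla\psi(s)]_j=\frac1q\Big(\frac{\|s_j\|}{\|s\|_q}\Big)^{q-2}s_j,\quad\nabla\psi(0)=0.$$

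The map $\nabla\psi$ is a soft GS rule: it favors the edges with the largest accumulated gradients. The parameters are

$$\eta=\frac1{50R},\qquad0<c\le\frac1{200}\min\Big\{\sqrt{\frac\sigma\chi},\ \frac1\chi\Big\},\qquad b=4c. \tag{6}$$

> **Algorithm 1: ASGS-CD**
>
> Start from $y=A\lambda^0$, $v=0$, $s=0$. Between activations, each node follows
> $$\dot y_i=v_i,\qquad\dot v_i=-bv_i,\qquad\dot s_i=-bs_i .$$
> When node $i$ activates, it obtains $\theta_j=\nabla f_j^*(y_j)$ for $j\in\mathcal N_i\cup\{i\}$ and forms $g=D_i\theta$. It then performs one of the following steps.
>
> **(G) Greedy step.** Take the first $j$ maximizing $\|g_j\|$, and set $y\leftarrow y-a_{ij}\otimes g_j$.
>
> **(M) Momentum step.** Compute
> $$z=\nabla\psi(s_i-\eta g)-\nabla\psi(s_i)-\eta\,(p_{ij}g_j)_{j\in\mathcal N_i},$$
> and set $s_i\leftarrow s_i-\eta g$. If $z\ne0$, draw one neighbor $j$ with probability $\pi_j=\|z_j\|/\|z\|_1$, and set $v\leftarrow v+a_{ij}\otimes z_j/\pi_j$.

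Step (G) is the greedy step of [1]. Either step changes the state of only $i$ and one neighbor. The motion between activations has a closed form and needs no communication. A superscript $k$ denotes a value just after the $k$-th activation, and $\lambda^k$ is any vector with $A\lambda^k=y^k$.

### 4.2 Convergence rate

For a function $V$ of the state, let $\mathcal LV$ be its derivative along the motion plus the sum, over all nodes and step types, of its expected jump. In all our algorithms the motion and the jumps grow at most affinely with the state. All moments are therefore finite on bounded time intervals, and Dynkin's formula applies to the functions below.

**Lemma 2.** For tuples $s,z$ of at most $N_{\max}$ vectors,

$$\psi(s+z)\le\psi(s)+\langle\nabla\psi(s),z\rangle+\|z\|_\infty^2,\qquad\|\nabla\psi(s+z)-\nabla\psi(s)\|_1\le2\|z\|_\infty .$$

*Proof.* The function $\psi$ is convex and $C^1$, and it is $C^2$ away from the origin. Differentiate twice and drop the nonpositive term that comes from the concavity of $t^{2/q}$. Hölder's inequality and $N_{\max}^{2/q}\le2$ then give

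$$\nabla^2\psi(s)[z,z]\le\|s\|_q^{2-q}\sum_j\|s_j\|^{q-2}\|z_j\|^2\le\|z\|_q^2\le2\|z\|_\infty^2 .$$

By Cauchy–Schwarz, $\nabla^2\psi(s)[z,z']\le2\|z\|_\infty\|z'\|_\infty$. Both claims follow by integrating along the segment from $s$ to $s+z$. ∎

We now introduce quantities that appear only in the analysis. Let

$$e=v-\sum_iD_i^T\nabla\psi(s_i)\in\mathcal H_0,\qquad w=(s,e),\qquad\Psi(w)=\sum_i\psi(s_i)+\tfrac12\|e\|_{W^+}^2 .$$

The vector $e$ collects the sampling noise and the feedback that corrects it. The formula $|w|^2=2\Psi(w)$ defines a norm on pairs $(s,e)$. With $J\theta=((D_i\theta)_i,\,W\theta)$, we have

$$\langle\nabla\Psi(w),J\theta\rangle=\langle v,\theta\rangle\qquad\text{for every }\theta\in\mathcal H. \tag{7}$$

Finally, adjoin to the state the solution $S$ of $\dot S=-\eta\theta-bS$ with $S(0)=0$, and define the *kinetic energy*

$$T=\frac1\eta\big[\Psi(w)+\Psi(w-JS)\big].$$

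**Lemma 3 (Energy of the sampled momentum).** Let $\eta=1/(50R)$ and $b\ge0$. However the vector $\theta$ used in step (M) evolves,

$$\mathcal LT\le-\langle\theta,v\rangle-2bT+\tfrac14Q(\theta), \tag{8}$$

$$Q(S)\le4q\eta T,\qquad\langle S,v\rangle\le3\eta T. \tag{9}$$

*Proof.* Only step (M) makes $w$ jump. At node $i$, write the jump as $\zeta_i=(-\eta g,\zeta_i^e)$, where the first component lies in block $i$.

The sampled increment of $v$ has mean $D_i^Tz$, so $\mathbb E\zeta_i^e=-\eta D_i^T(p_{ij}g_j)_j$. Summing over the nodes gives

$$\sum_i\mathbb E\zeta_i=-\eta J\theta. \tag{10}$$

By Lemma 2, $\|z\|_1\le3\eta\|g\|_\infty$. The sampled vector $z_j/\pi_j$ has norm $\|z\|_1$. Splitting the second moment into squared mean and variance and using (5), we get

$$\mathbb E\|\zeta_i^e\|_{W^+}^2\le R\eta^2\|g\|_\infty^2+R\|z\|_1^2\le10R\eta^2\|g\|_\infty^2 .$$

Combine this with Lemma 2 and $1+5R\le6R$. For every fixed pair $\omega$,

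$$\mathbb E\Psi(\omega+\zeta_i)\le\Psi(\omega)+\langle\nabla\Psi(\omega),\mathbb E\zeta_i\rangle+6R\eta^2\|D_i\theta\|_\infty^2. \tag{11}$$

Since $\nabla\psi$ is homogeneous of degree one, $\dot w=-bw$ between jumps. The pair $w'=w-JS$ satisfies $\dot w'=-bw'+\eta J\theta$ and has the same jumps as $w$. Thus (7), (10) and (11) give

$$\mathcal L\Psi(w)\le-2b\Psi(w)-\eta\langle\theta,v\rangle+6R\eta^2Q(\theta),$$

$$\mathcal L\Psi(w')\le-2b\Psi(w')+6R\eta^2Q(\theta).$$

Adding these proves (8), because $12R\eta\le\frac14$.

For (9), note that $|w|^2\le2\eta T$ and $|JS|^2\le2|w|^2+2|w'|^2=4\eta T$. Then $Q(S)\le\sum_i\|D_iS\|_q^2\le q|JS|^2$. Also, by (7), $\langle S,v\rangle\le|w|\,|JS|\le\sqrt8\,\eta T$. ∎

The next lemma couples $T$ to a potential energy $U$. We state it in a form that also serves in Section 5.

**Lemma 4 (Contraction).** Let $y,v,s$ evolve as in Algorithm 1 with parameters (6), where $\theta$ may be any function of the state. Allow at most one further step type, which leaves $y,v,s$ unchanged. Suppose that a function $U\ge0$ of the state satisfies:

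- (a) $\mathcal LU\le\langle\theta,v+c\tilde y\rangle-\frac12Q(\theta)-cU$;
- (b) $\Delta(y)\le8U$, and $\|D_i\theta\|_\infty^2\le2U$ for all $i$;
- (c) no step more than doubles $U$.

Then $\mathbb EU^k\le\frac87\big(1-\frac c{50n}\big)^kU^0$.

*Proof.* Let $X=\frac c\eta\langle S,\tilde y\rangle$ and $V=U+T+X$, so that $V^0=U^0$. Lemma 1, (9), (b) and (6) give

$$X^2\le\frac{64qc^2}{\eta\sigma}\,TU=\frac{3200\chi c^2}{\sigma}\,TU\le\frac14TU .$$

Hence $|X|\le\frac12T+\frac18U$, and

$$\tfrac78U+\tfrac12T\le V\le\tfrac98U+\tfrac32T. \tag{12}$$

Along the motion, $\dot X=-c\langle\theta,\tilde y\rangle-bX+\frac c\eta\langle S,v\rangle$. The last term is at most $3cT$ by (9). Only step (G) makes $X$ jump. Summed over the nodes, these jumps are at most

$$\frac c\eta\sqrt{Q(S)Q(\theta)}\le\frac14Q(\theta)+\frac{4qc^2}\eta T\le\frac14Q(\theta)+cT,$$

where we used $4qc/\eta=200\chi c\le1$.

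Add these bounds to (a) and (8). All terms containing $\theta$ cancel, and with $b=4c$ we obtain

$$\mathcal LV\le-cU-4cT-4cX\le-\tfrac c2U-2cT\le-\tfrac49cV. \tag{13}$$

It remains to pass from time to iterations. Taking $\omega=0$ in (11) and using (b) gives $\mathbb E|\zeta_i|^2\le24R\eta^2U$. Values just after a step, marked by $+$, therefore satisfy

$$\mathbb ET^+\le2T+48R\eta U\le2T+U .$$

By (c) and (12), it follows that $\mathbb EV^+\le\frac{15}4U+3T\le6V$.

The waiting time between activations is exponential with rate $\Lambda\le3n$. Let a minus sign mark values just before activation $k+1$. Integrating by parts in the waiting time and adding the expected jump gives

$$\mathbb EV^{k+1}-\mathbb EV^k=\frac1\Lambda\,\mathbb E(\mathcal LV)^-\le-\frac{4c}{9\Lambda}\,\mathbb EV^-\le-\frac{2c}{81n}\,\mathbb EV^{k+1}.$$

Since $(1+\frac{2c}{81n})^{-1}\le1-\frac c{50n}$, the claim follows from (12). ∎

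**Theorem 1 (Rate of ASGS-CD).** Under Assumptions 1 and 2, ASGS-CD with parameters (6) satisfies

$$\mathbb E[F(\lambda^k)]-F^*\le\frac87\Big(1-\frac c{50n}\Big)^k\big[F(\lambda^0)-F^*\big].$$

With the largest admissible $c$, it reduces the expected gap by a factor $\varepsilon\le\frac12$ in

$$O\Big(n\Big(\sqrt{\chi/\sigma}+\chi\Big)\log\frac1\varepsilon\Big)\quad\text{iterations.}$$

*Proof.* Apply Lemma 4 with $U=\Delta(y)$ and $\theta=\nabla\Phi(y)$. Since $v\in\mathcal H_0$, we have $\dot U=\langle\theta,v\rangle$ along the motion.

Step (M) does not change $U$. Step (G) at node $i$ lowers it by at least $\frac12\|D_i\theta\|_\infty^2$. As $U\ge0$, this proves (b) and (c). It also gives $\mathcal LU\le\langle\theta,v\rangle-\frac12Q(\theta)$. Convexity gives $U\le\langle\theta,\tilde y\rangle$, and (a) follows. ∎

The primal estimates converge at the same rate, since $\|\nabla\Phi(y)-\theta^*\|^2\le\frac2\mu\Delta(y)$.

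### 4.3 Choice of the base distribution

The spectral gap of the base distribution does not enter Theorem 1. Only its resistance bound does.

**Lemma 5.** On every connected graph, and for all constants $L_{ij}$:

1. the uniform distribution has resistance bound $\max\{1,N_{\max}/2\}$;
2. a distribution with resistance bound $4\log_2n$ can be built using searches of radius $2\log_2n$;
3. some distribution has resistance bound $1$.

*Proof.* (1) We have $W\succeq(1/N_i+1/N_j)\,a_{ij}a_{ij}^T$.

(2) Scan the edges in nondecreasing order of $L_{ij}$. Keep an edge unless its endpoints are already joined by a path of at most $2\log_2n$ kept edges.

With $m=\lfloor\log_2n\rfloor$, the kept graph has no cycle of length at most $2m$. Each of its subgraphs therefore has a node of degree at most $2$. Otherwise, a ball of radius $m$ would contain at least $3\cdot2^m-2>n$ nodes.

Remove such nodes one at a time. A removed node gives probability $\frac12$ to each of its remaining kept edges and places any leftover mass arbitrarily. Then $W\succeq\frac12\sum_{\ell\text{ kept}}a_\ell a_\ell^T$.

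By the order of the scan, each $a_{ij}$ is a combination of at most $2\log_2n$ kept vectors $a_\ell$, with coefficients in $[-1,1]$. Cauchy–Schwarz gives the claim.

(3) Let $p$ maximize $\log\det(W+\mathbf 1\mathbf 1^T)$. The partial derivative in $p_{ij}$ is $r_{ij}=a_{ij}^TW^+a_{ij}=r_{ji}$. By optimality, $p_{ij}>0$ implies $r_{ij}=r_i:=\max_{j'\in\mathcal N_i}r_{ij'}$.

Let $r=\max_ir_i$ and $I=\{i:r_i=r\}$. If $i\in I$ and $p_{ij}>0$, then $r_j\ge r_{ij}=r$, so $j\in I$. Hence $W_I=\sum_{i\in I}\sum_jp_{ij}a_{ij}a_{ij}^T$ has rank less than $|I|$. Since $W_I\preceq W$,

$$r|I|=\operatorname{tr}(W^+W_I)\le\operatorname{rank}W_I<|I|.\qquad∎$$

**Corollary 2.** On every connected graph, a suitable base distribution makes ASGS-CD reach accuracy $\varepsilon$ in $O\big(n(\sqrt{q/\sigma}+q)\log\frac1\varepsilon\big)$ iterations.

For $\sigma\le1/q$, this improves the bound of [1] by a factor of order $1/\sqrt{q\sigma}$. For $\sigma>1/q$, the bound of [1] is already $O(nq\log\frac1\varepsilon)$, and we claim no gain.

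**Remark 1.** When all $L_{ij}$ are equal, a fast distributed construction is available. In $O(\log^3n)$ synchronous pairwise rounds, the protocol of [24, Lemma 4.1] lets each node select at most $\lceil\log_2n\rceil$ links. Any two neighbors are then joined by a path of at most $2\lceil\log_2n\rceil$ links. Giving each selected link probability at least $1/\lceil\log_2n\rceil$ yields $R=2\lceil\log_2n\rceil^2$, as in part (2).

## 5 Proximal Setwise Algorithms

In ASGS-CD every polled node evaluates $\nabla f_j^*$ afresh, because $y_j$ keeps moving. We now remove these evaluations. Throughout this section $L_{ij}=2$, so that $a_{ij}\otimes g_j$ has entry $(\theta_i-\theta_j)/2$ at node $i$.

> **Algorithm 2: PSGS-CD**
>
> Run Algorithm 1 with the following changes. Node $i$ stores $\theta_i$ as a variable and reports it when polled. It also stores a gradient estimate $h_i$. Between activations,
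> $$\dot\theta_i=v_i+c(y_i-h_i),\qquad\dot h_i=0 .$$
> Step (G) also replaces $\theta_i$ and $\theta_j$ by their average. There is a third step type, which needs no communication.
>
> **(P) Proximal step.** Compute
> $$\hat\theta_i=\arg\min_x\Big\{f_i(x)-\langle h_i,x\rangle+\frac1{4c}\|x-\theta_i\|^2\Big\},\qquad\delta_i=\frac{\theta_i-\hat\theta_i}2 .$$
> Set $\theta_i\leftarrow\theta_i-\delta_i$ and $h_i\leftarrow\hat h_i:=h_i+\delta_i/c$.

Optimality of $\hat\theta_i$ gives $\hat h_i\in\partial f_i(\hat\theta_i)$. We regard $\hat\theta$, $\hat h$ and $\delta$ as functions of the current state.

The next lemma needs only convex $f_i:\mathbb R^d\to\mathbb R$ and a vector $y^*\in\mathcal H_0$ with $y_i^*\in\partial f_i(x^*)$. Put $\tilde h=h-y^*$ and

$$H=\tfrac12\|\tilde\theta\|^2+c^2\|\tilde h\|^2,\qquad\mathcal B_i(x)=f_i(x)-f_i(x^*)-\langle y_i^*,x-x^*\rangle,\qquad\mathcal B(\theta)=\sum_i\mathcal B_i(\theta_i).$$

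Both $\mathcal B_i$ and $\Delta_i$ are nonnegative.

**Lemma 6.** Step (P) at node $i$ changes $H$ by

$$c\langle\tilde\theta_i,\tilde h_i\rangle-c\,\mathcal B_i(\hat\theta_i)-c\,\Delta_i(\hat h_i)-\tfrac12\|\delta_i\|^2. \tag{14}$$

However $y\in\mathcal H_0$ evolves,

$$\mathcal LH=\langle\theta,v+c\tilde y\rangle-\tfrac12Q(\theta)-c\,\mathcal B(\hat\theta)-c\,\Delta(\hat h)-\tfrac12\|\delta\|^2. \tag{15}$$

*Proof.* The change under (P) is $-\langle\tilde\theta_i,\delta_i\rangle+2c\langle\tilde h_i,\delta_i\rangle+\frac32\|\delta_i\|^2$. The Fenchel equality gives

$$c\big[\mathcal B_i(\hat\theta_i)+\Delta_i(\hat h_i)\big]=c\langle\hat\theta_i-x^*,\hat h_i-y_i^*\rangle=\langle\tilde\theta_i-2\delta_i,\ c\tilde h_i+\delta_i\rangle .$$

Expanding the last expression yields (14).

Step (G) lowers $H$ by $\frac14\|\theta_i-\theta_j\|^2=\frac12\|D_i\theta\|_\infty^2$. Along the motion, $\dot H=\langle\theta,v+c\tilde y\rangle-c\langle\tilde\theta,\tilde h\rangle$, because $v,\tilde y\in\mathcal H_0$. Summing these contributions gives (15). ∎

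### 5.1 Smooth and strongly convex functions

Multiply all $f_i$ by one constant so that $\mu=4$. Then $L_{ij}=2$ is valid, and $\sigma\ge\gamma/(8\kappa)$.

**Theorem 3 (Rate of PSGS-CD).** Take $c=\frac1{200}\min\{\sqrt{\gamma/(8\kappa\chi)},\,1/\chi\}$, with $\eta$ and $b$ as in (6). Start from $h^0=y^0$ and $\theta^0=\nabla\Phi(y^0)$. Then

$$\mathbb E[F(\lambda^k)]-F^*\le10\Big(1-\frac c{50n}\Big)^k\big[F(\lambda^0)-F^*\big].$$

In particular, $O\big(n(\sqrt{\chi\kappa/\gamma}+\chi)\log\frac1\varepsilon\big)$ iterations suffice.

*Proof.* We verify the hypotheses of Lemma 4 for

$$U=H+c\,\Delta(h)+\tfrac14\Delta(\xi),\qquad\text{where }\xi=y-\rho,\quad\rho=\tilde\theta+c\tilde h .$$

Cauchy–Schwarz gives $\|\rho\|^2\le3H$. Since $\Delta$ is $\frac14$-smooth and nonnegative, $\|\nabla\Delta\|^2\le\Delta/2$. Hence, for all $y'\in\mathcal H$,

$$\Delta(y'\pm\rho)\le2\Delta(y')+\tfrac14\|\rho\|^2\le2\Delta(y')+\tfrac34H. \tag{16}$$

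*Condition (a).* No step changes $\xi$, and $\dot\xi=c\big((h-\rho)-\xi\big)$. Convexity and (16) give

$$\mathcal L\Delta(\xi)\le c\big[2\Delta(h)+\tfrac34H-\Delta(\xi)\big].$$

By separability, $\mathcal L\Delta(h)=\Delta(\hat h)-\Delta(h)$. Moreover $\mathcal B(\hat\theta)\ge2\|\hat\theta-\theta^*\|^2$ and $\|\tilde\theta\|^2\le2\|\hat\theta-\theta^*\|^2+8\|\delta\|^2$. As $c\le\frac1{16}$, these imply $c\,\mathcal B(\hat\theta)+\frac12\|\delta\|^2\ge c\|\tilde\theta\|^2$. Combining with (15),

$$\mathcal LU\le\langle\theta,v+c\tilde y\rangle-\tfrac12Q(\theta)-c\Big[\|\tilde\theta\|^2+\tfrac12\Delta(h)-\tfrac3{16}H+\tfrac14\Delta(\xi)\Big].$$

Since $\gamma\le8$, we have $c^2\le1/(64\kappa)$. Therefore $\frac14\Delta(h)\ge\|\tilde h\|^2/(32\kappa)\ge2c^2\|\tilde h\|^2$. The bracket is thus at least $(2-\frac3{16})H+\frac14\Delta(h)+\frac14\Delta(\xi)\ge U$.

*Condition (b).* By (16), $\Delta(y)\le2\Delta(\xi)+\frac34H\le8U$. Also $\|D_i\theta\|_\infty^2\le\|\tilde\theta\|^2\le2U$.

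*Condition (c).* Steps (G) and (M) do not increase $U$. By (14), step (P) increases it by at most $c\langle\tilde\theta_i,\tilde h_i\rangle\le H$.

Finally, let $\Delta^0=\Delta(y^0)$. The initialization gives $H^0\le(\frac14+\frac18)\Delta^0$. By (16), $U^0\le(\frac38+c+\frac12+\frac9{128})\Delta^0\le\Delta^0$. Lemma 4 and (b) now give the claim, with constant $64/7<10$. ∎

### 5.2 Functions that are neither smooth nor strongly convex

Suppose only that each $f_i$ is convex and $G$-Lipschitz, and that (1) has a solution with $\|x^*\|\le B$. Let $\bar f=\frac1n\sum_if_i$.

We run PSGS-CD without damping and without the variable $y$. That is, $b=0$, $y$ is held at $0$ at all times, and step (G) only averages $\theta_i$ and $\theta_j$. All variables start at $0$.

**Theorem 4 (Rate for nonsmooth convex functions).** Take $\eta=1/(50R)$ and $c=B/(G\Gamma)$, where $\Gamma=20\sqrt{\chi/\gamma}$. For every $t>0$, the time averages $\bar\theta_i=\frac1t\int_0^t\theta_i$ satisfy

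$$\frac1n\sum_i\mathbb E\,\bar f(\bar\theta_i)-\bar f(x^*)\le\frac{180\,GB}t\sqrt{\frac\chi\gamma}.$$

The expected number of iterations up to time $t$ is $3nt$.

*Proof.* Optimality of $x^*$ provides $y^*\in\mathcal H_0$ with $y_i^*\in\partial f_i(x^*)$. Thus $\|y^*\|\le G\sqrt n$. Likewise $\|h\|\le G\sqrt n$, since each $h_i$ is zero or a subgradient. Note that $\Gamma\ge10$.

By (3) and (9),

$$\|S^\perp\|^2\le\tfrac2\gamma Q(S)\le\eta^2\Gamma^2T. \tag{17}$$

Let $X=\frac c\eta\langle S,\tilde y\rangle$, where now $\tilde y=-y^*$. Then $\mathcal LX=-c\langle\theta,\tilde y\rangle$, and (17) gives $|X|\le B\sqrt{nT}\le\frac12T+\frac12nB^2$. By (8) and (15),

$$\mathcal L(H+T+X)\le-c\,\mathcal B(\hat\theta)-\tfrac12\|\delta\|^2 .$$

Initially $H+T+X\le nB^2$. Dynkin's formula therefore yields

$$\tfrac12\,\mathbb ET(t)+\mathbb E\int_0^t\Big(c\,\mathcal B(\hat\theta)+\tfrac12\|\delta\|^2\Big)\le2nB^2. \tag{18}$$

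Put $\vartheta=\frac1t\int_0^t\hat\theta$. We draw three consequences from (18).

First, Jensen's inequality gives $\mathbb E\mathcal B(\vartheta)\le2\Gamma nGB/t$.

Second, $\bar\theta=-S(t)/(\eta t)$, so (17) gives $\mathbb E\|\bar\theta^\perp\|\le2\Gamma B\sqrt n/t$.

Third, $ch(t)-\int_0^t\delta$ is a compensated sum of jumps, with second moment $\mathbb E\int_0^t\|\delta\|^2\le4nB^2$. Since $\|ch\|\le B\sqrt n$ and $\bar\theta-\vartheta=\frac2t\int_0^t\delta$, we get $\mathbb E\|\bar\theta-\vartheta\|\le6B\sqrt n/t$.

The function $\mathcal B$ is $2G\sqrt n$-Lipschitz, and $\mathcal B(\mathbf 1\otimes x)=n(\bar f(x)-\bar f(x^*))$. Furthermore, $\frac1n\sum_i\|\mathbf 1\otimes\bar\theta_i-\bar\theta\|^2=2\|\bar\theta^\perp\|^2$. Hence

$$\frac1n\sum_i\mathbb E\mathcal B(\mathbf 1\otimes\bar\theta_i)\le\frac{nGB}t\big(2\Gamma+12+4\sqrt2\,\Gamma\big)\le\frac{9\Gamma nGB}t .$$

Dividing by $n$ completes the proof. ∎

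## 6 Additional considerations

### 6.1 Cost of an iteration

Both algorithms transmit at most $N_i+1$ vectors when node $i$ activates, as do the greedy methods of [1]. ASGS-CD evaluates $N_i+1$ conjugate gradients per iteration, whereas [1] evaluates two. PSGS-CD solves at most one local proximal problem.

In a broadcast medium, polling can be replaced by listening, as in [6]. In PSGS-CD at most two nodes jump per iteration, and their neighbors can extrapolate the linear motion between jumps. A constant number of broadcasts per iteration therefore suffices. On point-to-point links the polling cost remains, and our comparison with randomized methods concerns iterations only.

### 6.2 Comparison with fixed sampling

Suppose that each node contacts a neighbor drawn from a fixed distribution $p$. Let $\gamma_p$ be the spectral gap of the Laplacian $\sum_{i,j}p_{ij}(u_i-u_j)(u_i-u_j)^T$, and let $R_p$ be its largest edge resistance. The guarantees of [2–4] are then of order $n\sqrt{R_p\kappa/\gamma_p}\log\frac1\varepsilon$ (see [4, Table 1]).

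A maximum dominates an average, so $\gamma_p\le\gamma$. The $p$-weighted resistances sum to $n-1$, so $R_p\ge\frac12$. The leading term of Theorem 3 is therefore within a factor $O(\sqrt\chi)$ of these guarantees for every $p$, including the best one. No optimization of the spectral gap is needed.

## 7 Examples

**A chain of cliques.** Take $r\ge2$ cliques of size $N\ge2$, and join corresponding nodes of consecutive cliques.

Give weight $\frac1{2(N-1)}$ to each clique neighbor and $\frac14$ to each other neighbor. The resulting Laplacian has spectral gap $1-\cos(\pi/r)$, so $\gamma\ge2/r^2$. Testing (3) with the clique index gives $\gamma\le12/(r^2-1)$. In contrast, uniform sampling has $\gamma_p=\Theta(1/(Nr^2))$.

With equal $L_{ij}$, the uniform base distribution has resistance bound $3$. Indeed, every edge has weight at least $2/(N+1)$. The endpoints of a clique edge are joined by $N-1$ edge-disjoint paths of length at most $2$, and those of any other edge by $N$ such paths of length at most $3$. So no construction is needed.

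The table lists the worst-case guarantees for condition number $\kappa$.

| Method | Order of iterations, divided by $n\log\frac1\varepsilon$ |
|---|---|
| SU-CD [1, Thm. 1] | $N^2r^2\kappa$ |
| SGS-CD [1, Thm. 2] | $Nr^2\kappa$ |
| SGSL-CD [1, Thm. 6] | $r^2\kappa$ |
| Accelerated, uniform sampling [2–4] | $r\sqrt{N\kappa}$ |
| Theorems 1 and 3, uniform base | $r\sqrt{\kappa\log N}+\log N$ |

**A complete graph with unequal functions.** Take $L_{ij}=2/\mu$ and the uniform base distribution, which has resistance bound $1$. Every $\theta_i$ lies at distance at least half the diameter of $\{\theta_j\}$ from some other point of that set. With (4), this gives $\sigma\ge\mu/(8\bar M)$, where $\bar M=\frac1n\sum_iM_i$.

Let all $\mu_i=\mu$. Let two nodes have $M_i=n^2\mu$, and let the others have $M_i\le n\mu$. Theorem 1 gives $O(n^{3/2}\sqrt{\log n}\,\log\frac1\varepsilon)$ iterations, without knowledge of which two nodes these are.

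Inserting the same estimate of $\sigma$ in the bound of [1] gives order $n^2\log\frac1\varepsilon$. The fixed-sampling guarantees of Section 6.2 are at least of that order for every $p$.

## 8 Discussion and Conclusion

Greedy neighbor selection and acceleration can be combined on every connected graph while acting on one edge per iteration. The resulting rate is the square root of the greedy rate of [1], up to logarithmic factors. The same energy inequality gives an $O(1/t)$ rate for nonsmooth convex functions.

The results have limits. The constants are large and unoptimized, and we report no simulations. Tuning requires a lower bound on $\sigma$ or $\gamma$. Lemma 5 uses the graph structure of the dual, so the improvement does not extend to the parameter-server setting of [1].

On paths, counting $n$ iterations as one round, our bounds have the same form as the synchronous lower bounds of [14, 25]. We have not proved a lower bound in the present model. It remains open whether the factor $\chi$, the base distribution and the timers can be removed.

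## References

[1] M. Costantini, N. Liakopoulos, P. Mertikopoulos, T. Spyropoulos, "Setwise coordinate descent for dual asynchronous decentralized optimization," *IEEE Trans. Autom. Control*, 2025. arXiv:2504.19004.

[2] H. Hendrikx, F. Bach, L. Massoulié, "Accelerated decentralized optimization with local updates for smooth and strongly convex objectives," *AISTATS*, 2019.

[3] M. Even et al., "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," *NeurIPS*, 2021.

[4] A. Nabli, E. Oyallon, "DADAO: Decoupled accelerated decentralized asynchronous optimization," *ICML*, 2023.

[5] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," *ICML*, 2015.

[6] D. Üstebay, B. Oreshkin, M. Coates, M. Rabbat, "Greedy gossip with eavesdropping," *IEEE Trans. Signal Process.*, 2010.

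[7] A. Verma, M. Vasconcelos, U. Mitra, B. Touri, "Maximal dissent: a state-dependent way to agree in distributed convex optimization," arXiv:2205.00647.

[8] S. Bobkov, C. Houdré, P. Tetali, "$\lambda_\infty$, vertex isoperimetry and concentration," *Combinatorica*, 2000.

[9] T. C. Kwok, L. C. Lau, K. C. Tung, "Cheeger inequalities for vertex expansion and reweighted eigenvalues," arXiv:2203.06168.

[10] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 2006.

[11] H. Lu, R. Freund, V. Mirrokni, "Accelerating greedy coordinate descent methods," *ICML*, 2018.

[12] F. Locatello et al., "On matching pursuit and coordinate descent," *ICML*, 2018.

[13] C. Song, S. Cui, Y. Jiang, S.-T. Xia, "Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex," arXiv:1702.07842.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

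[15] E. Wei, A. Ozdaglar, "On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers," *GlobalSIP*, 2013.

[16] A. van Elst, O. Fercoq, I. Colin, S. Clémençon, "Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning," arXiv:2601.20571.

[17] C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet, "Hamiltonian descent methods," arXiv:1809.05042.

[18] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[20] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[21] J. Kiefer, J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[22] A. Defazio, "A simple practical accelerated method for finite sums," *NeurIPS*, 2016.

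[23] H. Karimi, J. Nutini, M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," *ECML PKDD*, 2016.

[24] B. Haeupler, "Simple, fast and deterministic gossip and rumor spreading," arXiv:1210.1193.

[25] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.
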